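\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Err}{\mathcal E}
\newcommand{\bE}{\overline E}
\newcommand{\inn}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title[Overlapping windows in randomized Kaczmarz]{On overlapping windows in the multi-step inertial randomized Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multi-step inertial randomized Kaczmarz (MIRK) method projects onto the intersection of the two most recently sampled hyperplanes. With a window of $p$ hyperplanes it becomes the affine projection algorithm of adaptive filtering. Consecutive windows overlap, so the convergence theory of randomized block methods does not apply. In this paper, we prove that, up to an absolute constant, $p$ overlapping steps achieve the contraction of one independent block of size $p$. This holds for every matrix, every $p$ and every distribution of independent samples, and it allows relaxation and regularization. We further identify a variational quantity that determines the mean-square convergence exponent, up to absolute constants, whenever that exponent is below $1/p$. In particular, on slowly converging problems overlap saves at most a factor $O(p)$ in the number of rows. Examples show that both extremes occur.
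\end{abstract}

\maketitle

\section{Introduction}
Let $A\in\R^{m\times n}$ be nonzero, let $b\in\R^m$, and suppose that the linear system
\begin{equation}\label{prob}
Ax=b
\end{equation}
is consistent. The Kaczmarz method \cite{Kac} solves \eqref{prob} by projecting onto the hyperplane of one equation at a time. Strohmer and Vershynin \cite{SV} proved linear convergence in mean square when the equations are sampled at random.

When the rows are coherent, it pays to use several equations at once. The two-subspace method \cite{NW} uses a random pair, and the sketch-and-project method \cite{GR} allows a general random block. Recent work shows that such blocks can remove the dominant singular values from the convergence rate \cite{DR,DY,DLNR}. These results require each block to be independent of the current iterate.

The \emph{multi-step inertial randomized Kaczmarz} (MIRK) method \cite{HWD} needs only one new row per iteration. Su, Han, Zeng and Xie \cite{SHZX} showed that its inertial step, like the oblique projection of \cite{LWBX}, is the orthogonal projection onto the last two hyperplanes. As they observed, MIRK therefore uses overlapping pairs where the two-subspace method uses disjoint ones. The bounds in \cite{HWD,SHZX} credit the inertial step with a factor $(1-\delta_{\min}^2)^{-1}$, where $\delta_{\min}$ is the smallest coherence between two rows. One orthogonal pair of rows makes this factor equal to one, so these bounds leave open how much overlap gains or loses.

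The same question arises for a window of $p$ rows. That iteration is the \emph{affine projection algorithm} of Ozeki and Umeda \cite{OU}. Its standard mean-square analyses either restrict the rows to a fixed set of orthogonal directions \cite{SB} or neglect the dependence between the error and the window \cite{SS}. This dependence is strong even for independent rows, since the iterate already satisfies $p-1$ of the next $p$ equations. A direct comparison with an independent block loses a factor $p$; see Section~\ref{sec:geo}.

In this paper, we remove that loss. Let $\rho$ be the exact mean-square convergence factor of the overlapping method, which uses one new sample per step. Let $1-\mu$ be that of the disjoint method, which uses $p$ new samples per step. We prove that
\[
\log\frac1\rho\ \ge\ \frac{\mu}{600\,p}\quad\text{always},
\qquad
\log\frac1\rho\ \le\ 6\mu\quad\text{if } p\mu\le10^{-5}.
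\]
The first inequality is accompanied by a bound for every iterate. It needs no assumption on coherence or on moments, and it transfers every lower bound on $\mu$ to the affine projection algorithm. The second shows that this form of inertia cannot replace a small gap $\mu$ by $\sqrt\mu$, in contrast with Nesterov's momentum \cite{LW}. To our knowledge, no comparison that is uniform in $p$ was available before.

In addition, we locate the exponent between these extremes. We define a variational quantity $\gamma\in[\mu/p,\mu]$ and show that $\min\{\log(1/\rho),1/p\}$ and $\min\{\gamma,1/p\}$ agree up to absolute constants. For $p=2$ we obtain the sharp inequalities $1-\mu\le\rho\le1-\mu/2$.

We use two standard tools: the second-moment operator of a randomly switched linear iteration \cite{CFM}, applied to the Kaczmarz method in \cite{AWL}, and the Efron--Stein decomposition \cite{ES}. The new ingredient is Lemma~\ref{lem:key}.

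\subsection{Notations and preliminaries}\label{sec:not}
We write $[p]=\{1,\dots,p\}$, $r=\operatorname{Rank}(A)$, and $\sigma_1\ge\dots\ge\sigma_r$ for the nonzero singular values of $A$. The symbols $\|\cdot\|_2$, $\|\cdot\|_F$, $\dagger$ and $\preceq$ have their usual meanings.

Let $(\Omega,\mathcal D)$ be a probability space. Let $\Hs$ be the Hilbert space of square-integrable functions from $\Omega^p$ to the symmetric $r\times r$ matrices, with inner product $\inn{f,g}=\E\operatorname{tr}(fg)$ and norm $\|\cdot\|$. We call the $p$ arguments \emph{slots} and read slot indices modulo $p$.

Let $E_i$ denote integration over slot $i$, and put $D_i=I-E_i$. These are commuting orthogonal projections. For a set $J$ of slots, let $E_J=\prod_{i\in J}E_i$, and let $S_J$ be the orthogonal projection that averages over all permutations of the slots in $J$. Both are the identity if $J$ is empty. We abbreviate $\bE=E_{[p]}$ and $S=S_{[p]}$. The following facts are immediate.
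\begin{enumerate}
\item[(S1)] $E_JS_J=S_JE_J=E_J$, and $S_JS_{J'}=S_{J'}$ if $J\subseteq J'$.
\item[(S2)] $S_J$ commutes with $E_i$ and $D_i$ if $i\notin J$.
\item[(S3)] $\|D_iS_Jf\|$ is the same for all $i\in J$, and so is $\|D_iE_{J\setminus\{i\}}S_Jf\|$.
\end{enumerate}
The Efron--Stein decomposition is the orthogonal sum $f=\sum_{T\subseteq[p]}f_T$, where $f_T=E_{[p]\setminus T}\prod_{i\in T}D_if$. It satisfies $f_\emptyset=\bE f$ and $D_if=\sum_{T\ni i}f_T$.

\subsection{Organization}
Section 2 describes the method, proves the convergence theorems and explains them geometrically. Section 3 works out three examples, and Section 4 lists some open questions.

\section{The windowed multi-step inertial randomized Kaczmarz method}
The method is stated in Algorithm~\ref{algo}. A sample is a sketching matrix $\xi\in\Omega=\R^{m\times\tau}$. Sampling the $i$-th row means that $\xi$ is the $i$-th coordinate vector. By the \emph{disjoint method} we mean the same iteration with all $p$ samples in $W_k$ drawn afresh at every step.

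\begin{algorithm}[htpb]
\caption{MIRK with a window of length $p$}\label{algo}
\begin{flushleft}
\textbf{Input:} $A$, $b$, $p\ge1$, a distribution $\mathcal D$, $\alpha\in(0,1]$, $\lambda\ge0$ and $x^{(0)}\in\R^n$.
\begin{enumerate}
\item[1:] Draw $\xi_{1-p},\dots,\xi_0$ independently from $\mathcal D$ and set $k=1$.
\item[2:] Draw a new independent sample $\xi_k$. Set $W_k=[\xi_{k-p+1},\dots,\xi_k]$ and $B_k=W_k^\top A$.
\item[3:] Set
\[
x^{(k)}=x^{(k-1)}-\alpha B_k^\top(B_kB_k^\top+\lambda I)^\dagger W_k^\top(Ax^{(k-1)}-b).
\]
\item[4:] Stop, or increase $k$ by one and return to Step 2.
\end{enumerate}
\textbf{Output:} $x^{(k)}$.
\end{flushleft}
\end{algorithm}

\begin{remark}
For $\alpha=1$ and $\lambda=0$, Step 3 is the projection onto the solution set of the window. If moreover $p=2$ and rows are sampled in proportion to their squared norms, a repeated row gives an idle step, and deleting the idle steps yields MIRK. For row sampling, updating a QR factorization of the window costs $O(np)$ operations per new row, as does the disjoint method. We therefore compare the two methods per sample.
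\end{remark}

Let $x^\star=A^\dagger b+(I-A^\dagger A)x^{(0)}$. The error stays in $\operatorname{Range}(A^\top)$, which we identify with $\R^r$, and
\[
x^{(k)}-x^\star=Z_k(x^{(0)}-x^\star),\qquad Z_k=P(W_k)\cdots P(W_1),
\]
where $P(W_k)=I-\alpha B_k^\top(B_kB_k^\top+\lambda I)^\dagger B_k$. Our theorems use only two properties of $P$:
\begin{equation}\label{prop}
0\preceq P(W)\preceq I,\qquad P(W)\text{ does not depend on the order of the samples in }W.
\end{equation}
Define
\[
\Err_k=\max_{\|z\|_2=1}\E\|Z_kz\|_2^2,\qquad \rho=\limsup_{k\to\infty}\Err_k^{1/k}.
\]
Let $M$ be the operator on $\Hs$ given by $(Mf)(W)=P(W)f(W)P(W)$. By \eqref{prop}, $M$ is self-adjoint, satisfies $0\preceq M\preceq I$, and commutes with all permutations of the slots. We put
\[
1-\mu=\|\bE M^{1/2}\|^2,\qquad 1-\gamma=\|E_1M^{1/2}S\|^2,\qquad T_k=(ME_k)\cdots(ME_1).
\]

We need three lemmas. The first relates these operators to the two methods.

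\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item[(i)] $\Err_k\le\sqrt r\,\|T_k\|$ for all $k$, and $\|T_k\|\le r\Err_{k-2p+1}$ for $k\ge2p$.
\item[(ii)] The convergence factor of the disjoint method, defined in the same way as $\rho$, equals $1-\mu$. Moreover, $\mu\ge\lambda_{\min}(I-\E P)$.
\item[(iii)] $\mu/p\le\gamma\le\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Store $\xi_k$ in slot $k$, where it overwrites $\xi_{k-p}$. Since $\xi_k$ is independent of the past, induction gives
\[
(T_kf)(W_k)=\E[Z_kf(W_0)Z_k^\top\mid W_k].
\]
Taking the constant function $f=zz^\top$ and pairing with the identity matrix gives the first bound. For the second, let $Z'=P(W_{k-p})\cdots P(W_p)$. Then $\|Z_kf(W_0)Z_k^\top\|_F\le\|Z'\|_F^2\|f(W_0)\|_F$. The three objects $W_0,Z',W_k$ are independent, and $\E\|Z'\|_F^2\le r\Err_{k-2p+1}$.

(ii) The map $\Phi(X)=\E[PXP]$ on symmetric matrices is self-adjoint, with norm $\|\bE M\bE\|=1-\mu$. If $Y_k$ is a product of $k$ independent copies of $P$, then $\E[Y_kXY_k^\top]=\Phi^k(X)$. Hence
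\[
(1-\mu)^k\le\E\|Y_k\|_F^2=\operatorname{tr}\Phi^k(I)\le r(1-\mu)^k .
\]
The last assertion of (ii) follows from $\operatorname{tr}(XPXP)\le\operatorname{tr}(XPX)$.

(iii) Let $E_{\rm av}=p^{-1}\sum_{i=1}^pE_i$. Then $SE_1S=SE_{\rm av}S$, and the Efron--Stein decomposition gives
\[
\bE\preceq E_{\rm av}\preceq p^{-1}\bE+(1-p^{-1})I .
\]
Multiplying by $SM^{1/2}$ on both sides and taking norms yields $1-\mu\le1-\gamma\le1-\mu/p$.
\end{proof}

The second lemma describes the effect of symmetrization.

\begin{lemma}\label{lem:sym}
For every $f\in\Hs$ and every set $J$ of $j\ge1$ slots,
\[
\|D_1Sf\|^2\le\frac1j\Big(\sum_{i\in J}\|D_if\|^2+\|f-\bE f\|^2\Big).
\]
\end{lemma}

\begin{proof}
Let $g=Sf$ and $c_d=\sum_{|T|=d}\|g_T\|^2$. Then $\|g_T\|^2=c_d/\binom pd$ for $|T|=d$, so $\|D_1g\|^2=\sum_{d\ge1}dc_d/p$. Permutations preserve $|T|$, and therefore $c_d=\sum_{|T|=d}\inn{g_T,f_T}$. For $d\ge1$, Vandermonde's identity gives
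\[
\sum_{|T|=d}\frac1{1+|T\cap J|}
=\frac1{j+1}\sum_{i\ge0}\binom{j+1}{i+1}\binom{p-j}{d-i}
\le\frac1{j+1}\binom{p+1}{d+1}\le\frac p{jd}\binom pd .
\]
By the Cauchy--Schwarz inequality,
\[
c_d^2\le\frac{p\,c_d}{jd}\sum_{|T|=d}(1+|T\cap J|)\|f_T\|^2 .
\]
Solving for $dc_d/p$ and summing over $d\ge1$ proves the lemma.
\end{proof}

For $f_0\in\Hs$ and $k\ge1$, write
\begin{equation}\label{rec}
w_k=E_kf_{k-1},\qquad f_k=Mw_k=T_kf_0,
\end{equation}
and define $\varepsilon_k\ge0$ by
\begin{equation}\label{eps}
\varepsilon_k^2=\|f_{k-1}\|^2-\|f_k\|^2=\|D_kf_{k-1}\|^2+\inn{w_k,(I-M^2)w_k}.
\end{equation}
Clearly $\sum_k\varepsilon_k^2\le\|f_0\|^2$. This controls the dependence of $f_{k-1}$ on the one slot that is about to be overwritten. The third lemma extends the control to the whole window.

\begin{lemma}\label{lem:key}
Every sequence \eqref{rec} satisfies
\[
\sum_{s\ge1}\|f_s-\bE f_s\|^2\le275\,p\,\|f_0\|^2,
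\qquad
\sum_{s\ge1}\|D_1Sf_s\|^2\le1170\,\|f_0\|^2 .
\]
\end{lemma}

\begin{proof}
Assume $\|f_0\|=1$. For $s\ge1$ and $0\le j\le p$, let $E_{s,j}$ and $S_{s,j}$ denote $E_J$ and $S_J$ for $J=\{s+1,\dots,s+j\}$, and let $z_{s,j}=\|(I-S_{s,j})f_s\|^2$. For $1\le j\le p$ put
\[
v_{s,j}=\|D_{s+j}E_{s,j-1}f_s\|,\qquad
d_{s,j}=\|D_{s+j}S_{s,j-1}f_s\|,\qquad
q_{s,j}=\|D_{s+1}S_{s,j}f_s\|.
\]
For an array $c$ and $L\in[p]$, write $|c|_L=\big(\sum_{s\ge1}\sum_{j=1}^Lc_{s,j}^2\big)^{1/2}$. By orthogonality and (S1),
\begin{equation}\label{var}
\sum_{j=1}^Lv_{s,j}^2=\|(I-E_{s,L})f_s\|^2\ge z_{s,L}.
\end{equation}
Since $(I-M)^2\preceq I-M^2$, we have $\|f_k-f_{k-1}\|\le2\varepsilon_k$, and hence $v_{s,j}\le\|D_{s+j}f_s\|\le2\sum_{i=1}^j\varepsilon_{s+i}$. Thus
\[
u=\max_{L\in[p]}\frac{|v|_L^2}{L}\qquad\text{and}\qquad y=\sqrt{u+1}
\]
are finite. We shall bound $u$ by an affine function of $y$.

\emph{Step 1: bounds for $q$ and $d$.}
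By (S2), $S_{s+1,j-1}$ commutes with $D_{s+1}$ and with $ME_{s+1}$. Consequently $\|D_{s+1}S_{s+1,j-1}f_s\|\le\varepsilon_{s+1}$ and $z_{s+1,j-1}\le\|(I-S_{s+1,j-1})f_s\|^2$. With (S1) this gives
\[
q_{s,j}\le\varepsilon_{s+1}+\|(S_{s+1,j-1}-S_{s,j})f_s\|
\le\varepsilon_{s+1}+(z_{s,j}-z_{s+1,j-1})^{1/2}.
\]
The differences telescope. By \eqref{var},
\[
\sum_{s\ge1}\sum_{j=1}^L(z_{s,j}-z_{s+1,j-1})=\sum_{s\ge1}z_{s,L}+\sum_{j=1}^{L-1}z_{1,j}\le(u+1)L .
\]
Next, (S3) gives $d_{s,j}\le q_{s,j}+\|(S_{s,j-1}-S_{s,j})f_s\|$, and the squares of the last terms sum to $z_{s,L}$ over $j\le L$. Therefore
\begin{equation}\label{qd}
|q|_L\le(1+y)\sqrt L,\qquad |d|_L\le(1+2y)\sqrt L .
\end{equation}

\emph{Step 2: the symmetrized displacement.}
Let $G=M-M^2$, so that $0\preceq2G\preceq I-M^2$. For any $g,w\in\Hs$,
\begin{align*}
\|Mg-w\|^2-\|Mg-Mw\|^2&=\inn{w,(I-M^2)w}-2\inn{g,Gw}\\
&\ge2\inn{w,Gw}-2\inn{g,Gw}\\
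&\ge-\tfrac12\inn{g,Gg}\ \ge\ -\tfrac14\inn{g,(I-M^2)g}.
\end{align*}
Take $g=S_Jw_s$ and $w=S_Jw_k$. Since $S_J$ commutes with $M$, we obtain for every $J$
\begin{equation}\label{Mstep}
\|S_J(f_s-f_k)\|^2\le\|S_J(f_s-w_k)\|^2+\varepsilon_s^2/4 .
\end{equation}
Now put $h_{s,j}=f_s-w_{s+j}$ for $j\ge1$, and
\[
\beta_{s,j}=\|S_{s,j}h_{s,j}\|,\qquad
\delta_{s,j}=\|(S_{s,j-1}-S_{s,j})h_{s,j}\|,\qquad \beta_{s,0}=0 .
\]
Let $k=s+j$ and $S'=S_{s,j-1}$. By (S2), the functions $S'(f_s-w_k)$ and $S'(f_s-f_{k-1})$ have the same image under $E_k$. Since $D_kw_k=0$,
\begin{align*}
\|S'(f_s-w_k)\|^2-\|S'(f_s-f_{k-1})\|^2
&=\|D_kS'f_s\|^2-\|D_kS'f_s-S'D_kf_{k-1}\|^2\\
&\le2\varepsilon_kd_{s,j}.
\end{align*}
Combining this with \eqref{Mstep} and (S1), we get
\[
\beta_{s,j}^2+\delta_{s,j}^2\le\beta_{s,j-1}^2+\varepsilon_s^2/4+2\varepsilon_{s+j}d_{s,j}.
\]
For $j=1$ this holds because $f_s-f_{k-1}=0$. Summing over $j\le L$ and $s\ge1$, and using the Cauchy--Schwarz inequality and \eqref{qd}, gives
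\begin{equation}\label{disp}
\sum_{s\ge1}\beta_{s,L}^2+|\delta|_L^2\le\frac L4+2\sqrt L\,|d|_L\le FL,
\qquad F=\frac94+4y .
\end{equation}

\emph{Step 3: closing the estimate.}
Let $J=\{s+1,\dots,s+j\}$ and $\Pi=D_{s+j}E_{s,j-1}$. We have $\Pi w_{s+j}=0$ and $\Pi S_{s,j-1}=\Pi$, so $\Pi f_s=\Pi S_{s,j-1}h_{s,j}$. Also, $\Pi$ is one of the $j$ mutually orthogonal projections $D_iE_{J\setminus\{i\}}$, $i\in J$. Hence (S3) gives $\|\Pi S_{s,j}h_{s,j}\|^2\le\beta_{s,j}^2/j$, and
\[
v_{s,j}\le\delta_{s,j}+\beta_{s,j}/\sqrt j .
\]
Using \eqref{disp} for each of the lengths $1,\dots,L$, we find $|v|_L\le2\sqrt{FL}$. Thus
\[
y^2-1=u\le4F=9+16y .
\]
It follows that $y\le8+\sqrt{74}$ and $u\le275$. The first assertion is now \eqref{var} with $L=p$.

For the second assertion, \eqref{qd} gives $|q|_p^2\le310p$. So some $j\ge p/2$ satisfies $\sum_sq_{s,j}^2\le620$. Lemma~\ref{lem:sym}, applied to $S_{s,j}f_s$, yields
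\[
\|D_1Sf_s\|^2\le q_{s,j}^2+\frac2p\|f_s-\bE f_s\|^2 .
\]
The sum over $s$ is at most $620+550$.
\end{proof}

A cyclic relabeling of the slots leaves $M$ unchanged. Hence Lemma~\ref{lem:key} may be started at any time $k$, with $f_k$ in place of $f_0$.

\subsection{Convergence analysis}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every consistent system \eqref{prob} and every choice of the inputs, the iterates of Algorithm~\ref{algo} satisfy
\[
\E\|x^{(k)}-x^\star\|_2^2\le2\sqrt r\,e^{-\theta k}\,\|x^{(0)}-x^\star\|_2^2,\qquad k\ge1,
\]
where
\[
\theta=\max\Big\{\frac{\mu}{600\,p},\ \frac{\min\{\gamma,1/p\}}{3000}\Big\}.
\]
\end{theorem}

\begin{proof}
If $\mu=0$, then $\theta=0$ and there is nothing to prove. So assume $\mu>0$, which implies $\gamma>0$. Let $\Pi$ be an orthogonal projection, let $\nu\in[0,1]$, and suppose that $\|\Pi Mw\|^2\le(1-\nu)\|M^{1/2}w\|^2$. Then
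\[
\nu\|Mw\|^2\le\|M^{1/2}w\|^2-\|\Pi Mw\|^2=\|(I-\Pi)Mw\|^2+\inn{w,(M-M^2)w}.
\]
By the definitions of $\mu$ and $\gamma$, this applies to $(\Pi,\nu,w)=(\bE,\mu,w_s)$ and to $(E_1,\gamma,Sw_s)$. Thus
\[
\mu\|f_s\|^2\le\|f_s-\bE f_s\|^2+\varepsilon_s^2/2,\qquad
\gamma\|Sf_s\|^2\le\|D_1Sf_s\|^2+\varepsilon_s^2/2 .
\]
Moreover, $\|f_s\|^2\le\|Sf_s\|^2+\|f_s-\bE f_s\|^2$. Lemma~\ref{lem:key}, started at time $k$, now gives
\[
V_k:=\sum_{s\ge k}\|f_s\|^2\le K\|f_k\|^2,\qquad
K=\min\Big\{\frac{277p}{\mu},\ 1447\max\Big\{p,\frac1\gamma\Big\}\Big\}.
\]
Hence $V_{k+1}\le(1-1/K)V_k$, and $V_k\le Ke^{-k/K}\|f_0\|^2$. Let $N=\lceil K\rceil$. The norms $\|f_k\|$ are nonincreasing, so for $k\ge N-1$,
\[
\|f_k\|^2\le V_{k-N+1}/N\le e^{1-k/K}\|f_0\|^2 .
\]
The resulting bound is trivial for $k<N-1$. Since $1/(2K)\ge\theta$, we have $\|T_k\|\le2e^{-\theta k}$, and Lemma~\ref{lem:lift}(i) completes the proof.
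\end{proof}

The next theorem shows that $\gamma$ also limits the speed of the method.

\begin{theorem}\label{thm:conv}
If $p\gamma\le10^{-5}$, then $\rho\ge e^{-6\gamma}\ge e^{-6\mu}$. Consequently, with no restriction on $\gamma$,
\[
\frac1{3000}\min\Big\{\gamma,\frac1p\Big\}\le\min\Big\{\log\frac1\rho,\frac1p\Big\}\le10^5\min\Big\{\gamma,\frac1p\Big\}.
\]
\end{theorem}

\begin{proof}
The displayed inequalities follow from the first assertion and Theorem~\ref{thm:main}. To prove the first assertion, fix $\gamma'>\gamma$ with $p\gamma'\le2\cdot10^{-5}$. Put $\kappa=6\gamma'$ and $N=2000p$, so that $\kappa N\le1/4$.

Let $Q_k=M^{1/2}E_kM^{1/2}$. Choose a unit vector $g_0=Sg_0$ with $\inn{g_0,(I-Q_1)g_0}\le\gamma'$. By symmetry, the same inequality holds for every $Q_k$. Define $g_k=Q_kg_{k-1}$. Then $f_k=M^{1/2}g_k$ obeys \eqref{rec}, and $g_k=M^{1/2}w_k$ for $k\ge1$. Since $0\preceq I-Q_s\preceq I-Q_s^2$, the Cauchy--Schwarz inequality gives
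\[
1-\inn{g_k,g_0}=\sum_{s=1}^k\inn{(I-Q_s)g_{s-1},g_0}
\le\sqrt{\gamma'}\sum_{s=1}^k\big(\|g_{s-1}\|^2-\|g_s\|^2\big)^{1/2}\le\sqrt{k\gamma'} .
\]

Suppose that $\rho<e^{-\kappa}$. As $\|g_k\|\le\|T_{k-1}\|$, Lemma~\ref{lem:lift}(i) shows that $e^{\kappa k}\|g_k\|\to0$. Let $\Gamma$ be the maximum of this sequence, attained at $k_*$. Taking $k=\lfloor1/(2\gamma')\rfloor$ gives
\[
\Gamma\ge e^{3-\kappa}(1-2^{-1/2})>5 .
\]
In particular $k_*>N$, and maximality implies $\|f_{k_*-N}\|\le\|g_{k_*-N}\|\le e^{1/4}\|g_{k_*}\|$. We have $\|g_k\|^2\le\|f_k\|^2+\varepsilon_k^2/2$, so Lemma~\ref{lem:key} yields
\[
\sum_{k=k_*-N+1}^{k_*}\big(\|g_k\|^2-\|\bE f_k\|^2\big)\le276\,p\,e^{1/2}\|g_{k_*}\|^2\le\frac N4\|g_{k_*}\|^2 .
\]
For some $k$ in this range, therefore,
\[
\|Sg_k\|^2\ge\|Sf_k\|^2\ge\|\bE f_k\|^2\ge\tfrac34\|g_k\|^2 .
\]

Let $U$ be the isometry of $\Hs$ induced by the permutation $i\mapsto2k+1-i$ of the slots. Then $Ug_0=g_0$ and $UQ_iU^{-1}=Q_{2k+1-i}$, so $Ug_k=Q_{k+1}\cdots Q_{2k}g_0$. It follows that
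\[
\|g_{2k}\|\ge\inn{g_0,g_{2k}}=\inn{Ug_k,g_k}\ge\|Sg_k\|^2-\|(I-S)g_k\|^2\ge\tfrac12\|g_k\|^2 .
\]
Hence $\Gamma\ge\frac12(e^{\kappa k}\|g_k\|)^2\ge\frac12e^{-1/2}\Gamma^2$, which gives $\Gamma<4$. This contradiction shows that $\rho\ge e^{-6\gamma'}$. Finally, let $\gamma'\downarrow\gamma$.
\end{proof}

For the window length of MIRK, a separate argument gives the best constants.

\begin{theorem}\label{thm:two}
If $p=2$, then $\Err_k\le\sqrt r\,(1-\gamma)^k$ and $1-\mu\le\rho\le1-\mu/2$.
\end{theorem}

\begin{proof}
For a function $g$ of one sample, with values in the symmetric matrices, let
\[
(\mathcal Kg)(\xi)=\E_{\xi'}\big[P(\xi,\xi')g(\xi')P(\xi,\xi')\big].
\]
The operator $\mathcal K$ is self-adjoint, and $\E[Z_kXZ_k^\top\mid\xi_k]=(\mathcal K^kX)(\xi_k)$ for constant $X$. Let $g_1,g_2\in\Hs$ be $g$ evaluated at the first and at the second slot. Then
\[
\inn{g,\mathcal Kg}=\inn{g_1,Mg_2}\le\tfrac14\|M^{1/2}(g_1+g_2)\|^2=\|M^{1/2}SE_1g_2\|^2\le(1-\gamma)\|g\|^2 .
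\]
Write $g=g_+-g_-$ for the pointwise splitting into positive and negative parts. Since $\mathcal K$ preserves positive semidefiniteness, $|\inn{g,\mathcal Kg}|\le\inn{g_++g_-,\mathcal K(g_++g_-)}$. Thus $\|\mathcal K\|\le1-\gamma\le1-\mu/2$, which proves the upper bounds.

For the lower bound, take a constant $X$ with $\|X\|_F=1$ and $\inn{X,\mathcal KX}=1-\mu$. By Jensen's inequality, $(1-\mu)^{2k}\le\inn{X,\mathcal K^{2k}X}\le r\Err_{2k}$.
\end{proof}

\begin{remark}
Let $\alpha=1$ and $\lambda=0$, and put $\mu_0=\lambda_{\min}(I-\E P)$. The block theory in \cite{GR,DR,DLNR} proceeds through lower bounds on $\mu_0$. It guarantees a relative mean-square error $\epsilon$ after $O(p\mu_0^{-1}\log(1/\epsilon))$ samples. By Lemma~\ref{lem:lift}(ii) and Theorem~\ref{thm:main}, Algorithm~\ref{algo} needs $O(p\mu_0^{-1}\log(2r/\epsilon))$ samples. So every such bound for blocks of independent, identically distributed samples carries over to overlapping windows. By contrast, the bounds in \cite{HWD,SHZX} concern $p=2$ and depend on the least coherent pair of rows.
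\end{remark}

\subsection{A geometric interpretation}\label{sec:geo}
Suppose that $P$ is a projection. The point $x^{(k+p)}$ solves a block of equations that is independent of $x^{(k)}$, so
\[
\E\|x^{(k+p)}-x^{(k)}\|_2^2\ge\mu_0\,\E\|x^{(k)}-x^\star\|_2^2 .
\]
The squared error, however, decreases only by the sum of the squared lengths of the $p$ steps. If these steps are nearly parallel, the relative decrease may be as small as $\mu_0/p$. This is the loss in the direct argument. The effect is real for general moving subspaces: projecting onto a line that turns through a right angle in $p$ equal steps shortens a vector by only $O(1/p)$.

Lemma~\ref{lem:key} shows that this effect cannot slow down the second moments. Indeed, $M$ is now an orthogonal projection in $\Hs$, and \eqref{rec} alternates it with $E_1,\dots,E_p$ in cyclic order. If a uniformly random sample were discarded in place of the oldest one, the recursion would be $f_k=ME_{\rm av}f_{k-1}$. Its factor on permutation-invariant functions is $1-\gamma$. Theorem~\ref{thm:conv} thus says that the cyclic and the random order have comparable exponents, once these are truncated at $1/p$. For general families of projections, the cyclic order can be slower by a factor of order $p^2$ \cite{SY}. Our proof excludes this by using the symmetry in \eqref{prop}.

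\section{Examples}
In this section $\alpha=1$ and $\lambda=0$. We describe each sample $\xi\in\R^m$ by the row $a=A^\top\xi$ that it produces.

\subsection{Orthogonal rows}
Let $A=I_n$, with rows sampled uniformly. A coordinate of the error survives until its row is drawn. Hence $\rho=1-1/n$ and $1-\mu=(1-1/n)^p$, so that $(1-\rho)/\mu\to1/p$ as $n\to\infty$. Here overlap gains nothing, and the order $\mu/p$ in Theorem~\ref{thm:main} is optimal for every $p$.

\subsection{Coherent rows}
Let $n=p+1$ and $\delta,R>0$. Draw $t$ uniformly from $[0,\pi)$ and put
\[
a(t)=\big(\cos pt,\ \delta\sin pt,\ R\,\phi(t)\big)^\top .
\]
Here $\phi(t)$ lists the $p-1$ nonzero functions among $\cos jt$ and $\sin jt$ with $0\le j<p$ and $j\equiv p\pmod2$. For large $R$, the rows have $p-1$ dominant directions.

Let $t_1,\dots,t_p$ be distinct. The functions $t\mapsto a(t)^\top x$ are exactly the forms of degree $p$ in $(\cos t,\sin t)$. Such a form vanishes at all $t_i$ if and only if it is a multiple of
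\[
\prod_{i=1}^p\sin(t-t_i)=2^{1-p}\cos(pt-\psi)+\text{lower frequencies},\qquad
\psi=\frac{p\pi}2+\sum_{i=1}^pt_i .
\]
So the range of $P$ is spanned by $(\cos\psi,\delta^{-1}\sin\psi,O(1/R))^\top$. As $R\to\infty$, $P$ converges uniformly to the projection $P_\infty$ onto the span of $(\delta\cos\psi,\sin\psi,0)^\top$.

Given any $p-1$ of the $t_i$, the angle $\psi$ is uniform modulo $\pi$. Therefore $\|E_1ME_1\|$ and $1-\mu$ have a common limit $1-\mu_\infty$, which is the norm of $X\mapsto\E[P_\infty XP_\infty]$. We have $\mu_\infty>0$ by Lemma~\ref{lem:lift}(ii), and $\mu_\infty\to0$ as $\delta\to0$.

With $Q_i=M^{1/2}E_iM^{1/2}$ as before, $T_k=M^{1/2}Q_k\cdots Q_2M^{1/2}E_1$ and $\|Q_i\|=\|E_1ME_1\|$. Thus $\rho\le\|E_1ME_1\|$, and
\[
\liminf_{R\to\infty}\frac{1-\rho}{\mu}\ge1 .
\]
In this example one new row is worth a whole new block, even when $\mu$ is arbitrarily small. The order $\mu$ in Theorem~\ref{thm:conv} is therefore optimal for every $p$. The first two examples also show that neither constant in Theorem~\ref{thm:two} can be improved.

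\subsection{Gaussian rows}
Finally, let $\xi$ be a standard Gaussian vector, so that $a$ is Gaussian with covariance $A^\top A$. Spectral-tail rates for disjoint Gaussian blocks are known; see \cite{DR}. Theorem~\ref{thm:main} transfers them to overlapping windows. We include the short block estimate for completeness.

\begin{corollary}
If $\xi$ is standard Gaussian and $p\le r$, then
\[
\Err_k\le2\sqrt r\,\exp\Big(-\frac{k\,\sigma_r^2}{4800\sum_{j>p/2}\sigma_j^2}\Big).
\]
\end{corollary}

\begin{proof}
Put $\nu=\lceil p/2\rceil$ and $\Delta=\sum_{j>p/2}\sigma_j^2\ge\nu\sigma_r^2$. In the basis of right singular vectors, the block $B$ has columns $\sigma_j\zeta_j$, where the $\zeta_j\in\R^p$ are independent standard Gaussian vectors. By sign symmetry $\E P$ is diagonal. Also, $(I-P)_{ii}\ge(B^\top h)_i^2/\|B^\top h\|_2^2$ whenever $B^\top h\ne0$.

Fix $i$ and condition on the $\zeta_j$ with $j\le p/2$ and $j\ne i$. Choose a $\nu$-dimensional subspace orthogonal to them, and let $h$ be the normalized projection of $\zeta_i$ onto it. Then $Y=(h^\top\zeta_i)^2$ has the $\chi^2_\nu$ distribution. Given $\zeta_i$, the mean of $\sum_{j\ne i}\sigma_j^2(h^\top\zeta_j)^2$ is at most $\Delta$. The inequalities of Jensen and Cauchy--Schwarz give
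\[
\E(I-P)_{ii}\ge\E\frac{\sigma_r^2Y}{\sigma_r^2Y+\Delta}
\ge\frac{\sigma_r^2(\E Y)^2}{\sigma_r^2\E Y^2+\Delta\E Y}
=\frac{\nu\sigma_r^2}{(\nu+2)\sigma_r^2+\Delta}\ge\frac{p\,\sigma_r^2}{8\Delta}.
\]
Now apply Lemma~\ref{lem:lift}(ii) and Theorem~\ref{thm:main}.
\end{proof}

\section{Concluding remarks}
We have determined, up to absolute constants, what overlap is worth in the MIRK method and in the affine projection algorithm with independent samples. On slowly converging problems, one overlapping step is worth between $1/p$ of a block step and one block step. Both extremes occur, and the quantity $\gamma$ gives the order in each case.

The constants in Theorems~\ref{thm:main} and~\ref{thm:conv} have not been optimized. We do not know whether $1-\mu\le\rho\le1-\mu/p$ holds for $p\ge3$. The proofs also require independent samples, so they do not cover the greedy selection of \cite{SHZX} or the shift-structured regressors of adaptive filtering. Extending the comparison to these settings remains open.

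\end{document}
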